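# Sharp Bounds on the Benefit of Delay in the Two-Class Accumulating Priority Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound how much can be gained by delaying the accumulation of priority in a two-class M/G/1 queue whose classes share a service distribution of finite variance. The objective is the high-priority expected waiting time, and the constraint is a key performance indicator (KPI) requiring a fraction $p$ of low-priority customers to start service by a target time. Bilodeau and Stanford concluded from numerical work that zero delay is optimal. For exponential service, and for any mixture of exponentials, we prove that this holds for all loads and attainable targets if and only if $p\le 1-1/e$. Above this threshold, the worst-case ratio between the best undelayed rule and the best delayed rule is exactly
$$\frac{1}{e\,(1-p)\ln\frac1{1-p}}.$$
For general service we prove an explicit bound that is asymptotically sharp as $p\to1$, where the constant $e$ is replaced by $2$. We also show that zero delay is suboptimal in some M/M/1 queues for the Canadian triage KPI that they study. Finally, we give heavy-traffic examples in which the exponential approximation of the high-priority waiting time fails.

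## 1. Introduction

In an *accumulating priority queue* (APQ), each waiting customer earns credit at a rate set by their class, and the server always chooses the customer with the most credit. The discipline is due to Kleinrock (1964), and its waiting time distributions were found by Stanford et al. (2014). It is of interest in health care, where a KPI typically consists of a waiting time target and the fraction of patients who must be seen within it.

Mojalal et al. (2019) introduced the *delayed* APQ, in which low-priority customers earn nothing during an initial period. Whether this extra parameter is useful was taken up by Bilodeau and Stanford (2020). They computed the high-priority expected waiting time and minimized it subject to a low-priority KPI. The best delay was zero in all of their experiments, and they concluded that the ordinary APQ is always the better choice. Using an exponential approximation, they also found no benefit from a delay when the KPI is placed on the high-priority class.

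To our knowledge, these conclusions have been neither proved nor refuted, and the benefit of a delay has not been bounded. The nearest optimality results concern other objectives. Van Mieghem (1995) treats convex delay costs in heavy traffic, and Stolyar and Ramanan (2001) show that linear accumulation optimizes a weighted tail decay rate. Neither addresses a mean under a fixed percentile constraint.

This paper supplies such a bound and shows when it is sharp. We prove that no delayed APQ meeting the KPI can improve on the best ordinary APQ by more than a factor depending only on the compliance probability $p$. The bound holds at every load and every attainable target. For exponential service and mixtures of exponentials, the factor is the best possible for every $p$. It equals $1$ up to $p=1-1/e\approx0.63$, is about $1.29$ at $p=0.85$, and is about $2.46$ at $p=0.95$. Zero delay is therefore always optimal for lenient KPIs, but not at the compliance levels used in triage.

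Section 2 sets up the model and collects the results we use. Section 3 states the bounds and the matching examples. Section 4 treats the specific KPI studied by Bilodeau and Stanford, and Section 5 treats high-priority KPIs and the exponential approximation. Section 6 lists what remains open. All proofs are in the appendices.

## 2. Notation and preliminaries

Class-1 and class-2 customers arrive in independent Poisson streams of rates $\lambda_1,\lambda_2>0$, with $\lambda=\lambda_1+\lambda_2$. They have a common service time $S>0$, with $\mathbb ES=1/\mu$ and $\mathbb ES^2<\infty$. Put $\rho_i=\lambda_i/\mu$ and assume $\rho=\rho_1+\rho_2<1$.

After waiting for time $t$, a class-1 customer has priority $t$ and a class-2 customer has priority
$$h(t)=b\,(t-d)^+,\qquad d\ge0,\quad b\in[0,1].$$
There is one server, service is non-preemptive, and ties go to the earlier arrival. The case $d=0$ is the APQ, $b=0$ is the non-preemptive priority queue (NPQ), and $(d,b)=(0,1)$ is first-come-first-served (FCFS).

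Let $W_i^{d,b}$ be the stationary class-$i$ waiting time and $V$ the stationary workload. Let $X(t)$ be the class-1 work arriving in $(0,t]$, independent of $V$. We abbreviate
$$\kappa_b=1-\rho_1+\rho_1b,$$
and note that $b/\kappa_b$ increases with $b$.

A KPI is a pair $(w,p)$ with $w>0$ and $0<p<1$. Throughout,
$$q=1-p,\qquad L=\ln(1/q).$$
A rule $(d,b)$ is *feasible* if $\mathbb P(W_2^{d,b}>w)\le q$, and the KPI is *attainable* if some rule is feasible. For an attainable KPI, the *price of zero delay* is
$$R=\frac{\inf\{\mathbb EW_1^{0,b}:(0,b)\text{ feasible}\}}{\inf\{\mathbb EW_1^{d,b}:(d,b)\text{ feasible}\}}\ \ge 1 .$$
The denominator is the optimization problem of Bilodeau and Stanford (2020), and their conclusion is that $R=1$. Suprema of $R$ are always taken over attainable KPIs.

We rely on the following known results.

**Conservation law** (Kleinrock, 1965). *Under every rule above, $\rho_1\mathbb EW_1+\rho_2\mathbb EW_2=\rho\,\mathbb EV$.*

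**Workload and delay cycles** (see Kleinrock, 1975, 1976). *The workload $V$ is a sum of $K$ i.i.d. residual service times, where $K$ is independent of them and $\mathbb P(K\ge n)=\rho^n$. In particular,*
$$\mathbb Ee^{-sV}=\frac{(1-\rho)s}{s-\lambda(1-\mathbb Ee^{-sS})},\qquad \mathbb EV=\frac{\lambda\mathbb ES^2}{2(1-\rho)}.$$
*For fixed $S$, the variable $V/\mathbb EV$ converges in law to a unit exponential as $\rho\to1$.*

*If customers arrive at rate $\alpha<\mu$, the time needed to clear initial work $z$ has mean $z/(1-\alpha/\mu)$ and transform $e^{-z\psi(s)}$. Here $\psi(s)=s+\alpha(1-\eta(s))$, and $\eta(s)=\mathbb Ee^{-\psi(s)S}$ is the busy period transform.*

**Mixtures of exponentials** (Keilson, 1978). *If the service time of a stable M/G/1 queue is a mixture of exponentials, then so are its busy period and its stationary workload conditioned to be positive.*

Our starting point is the next lemma, for which we claim no novelty. Formula (1) is the first-passage description of Kella and Ravner (2017), applied to the delayed rule. Formulas (2) and (3) recast the mean calculation of Bilodeau and Stanford (2020).

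**Lemma 1** (First Passage and Means). *In distribution,*
$$W_2^{d,b}=\inf\{t\ge0: V+X(t-h(t))\le t\}.\tag{1}$$
*The mean priority of a class-2 customer entering service is*
$$J(d,b):=\mathbb E\,h(W_2^{d,b})=\frac b{\kappa_b}\,\mathbb E\big(\kappa_0W_2^{0,0}-\kappa_0d\big)^+,\tag{2}$$
*and*
$$\kappa_0\,\mathbb EW_2^{d,b}=\mathbb EV-\rho_1J(d,b),\qquad \kappa_0\,\mathbb EW_1^{d,b}=(1-\rho)\mathbb EV+\rho_2J(d,b).\tag{3}$$

## 3. The price of zero delay

### 3.1. Limits on what a delay can save

For $c>1$, define
$$\Gamma_c(p)=\begin{cases}1,& p\le 1-1/c,\\[1mm] \dfrac1L\Big(\dfrac1{cq}-1+\ln c\Big),&p>1-1/c.\end{cases}$$
In particular, $\Gamma_e(p)=1/(eqL)>1$ when $p>1-1/e$.

**Theorem 1** (Bound at Every Load). *For every queue of Section 2 and every attainable KPI, $R\le\Gamma_2(p)$. If $S$ is a mixture of exponentials, as in the M/M/1 queue, then $R\le\Gamma_e(p)$.*

Thus zero delay is optimal for every service distribution when $p\le1/2$, and for mixtures of exponentials when $p\le1-1/e$. Rounded values at common compliance levels are as follows.

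| $p$ | 0.80 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|
| $\Gamma_e(p)$ | 1.143 | 1.293 | 1.598 | 2.456 |
| $\Gamma_2(p)$ | 1.363 | 1.595 | 2.038 | 3.236 |

The proof never computes a waiting time distribution of the delayed APQ. A martingale coupling of the APQ with the NPQ reduces the comparison to a property of one undelayed waiting time.

**Lemma 2** (Reduction to the APQ). *Suppose the KPI is attainable and the NPQ is infeasible. Then there is a smallest $\beta$ for which $(0,\beta)$ is feasible. The variable $U=W_2^{0,\beta}$ satisfies $\mathbb P(U>w)=q$, and*
$$R\le\sup_{0\le x<w}\Big(1-\frac xw\Big)\frac{\mathbb EU}{\mathbb E(U-x)^+}.\tag{4}$$

The right side of (4) is then controlled by two inequalities that involve none of the queueing parameters.

**Lemma 3** (APQ Tail Inequalities). *Let $U=W_2^{0,\beta}$ for some $\beta\in[0,1]$, and suppose $\mathbb P(U>w)=q$. For $0\le x<w$,*
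$$\mathbb E\min(U,x)\le\frac wL\big(1-e^{-Lx/w}\big),\qquad \mathbb E(U-x)^+\ge c\,q\,(w-x),\tag{5}$$
*with $c=2$. If $S$ is a mixture of exponentials, this holds with $c=e$.*

**Remark 1.** Theorem 1 remains true if the denominator of $R$ ranges over all feasible convex nondecreasing curves $h$ with $h(0)=0$ and slope at most one. Such curves therefore offer no greater worst-case saving than the theorem allows for a simple delay. The argument follows the proof of Lemma 2.

### 3.2. Queues that approach the bounds

**Theorem 2** (Sharpness for Every $p$). *Fix a service distribution with finite variance, $\rho_1\in(0,1)$ and $p\in(0,1)$. Then*
$$\sup_{\lambda_2,\,w}R\ \ge\ \Gamma_e(p),$$
*with equality if $S$ is a mixture of exponentials. For such mixtures, zero delay is optimal for all $\lambda_2$ and all attainable targets if and only if $p\le1-1/e$.*

The examples are in heavy traffic, where the constant has a simple explanation. In the limit, compliance depends on the priority curve only through $h(w)$. Suppose we introduce a delay of $x\,\mathbb EW_2^{0,0}$ and raise $b$ so that $h(w)$ is unchanged. Only a fraction $e^{-x}$ of class-2 customers now earn any credit, but their mean credit is larger by a factor $(1-x/L)^{-1}$. The class-1 expected waiting time is therefore divided by $(1-x/L)e^x$. This is largest for
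$$d=\Big(\ln\frac1{1-p}-1\Big)^+\,\mathbb EW_2^{0,0}.$$

The constant $\Gamma_e$ does not extend to all service distributions. Rare long services make a delay more valuable, and they account for the constant $2$ in Theorem 1.

**Theorem 3** (Asymptotic Sharpness for General Service). *Let $R^*(p)$ be the supremum of $R$ over all queues of Section 2 and all attainable targets. As $p\to1$,*
$$R^*(p)\sim\Gamma_2(p)\sim\frac1{2(1-p)\ln\frac1{1-p}}.$$
*The same holds if service times are restricted to take two values.*

## 4. A counterexample for a health care KPI

The targets in Theorem 2 are many service times long. Bilodeau and Stanford (2020) concentrate on a much shorter one. The Canadian Triage and Acuity Scale asks for 85% of CTAS-4 patients to be seen within an hour. With a mean service time of 15 minutes, this is $(w,p)=(4,0.85)$ and $\mu=1$. Zero delay is not always optimal here either.

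**Theorem 4** (Light Class-1 Traffic). *Let service be exponential with $\mu=1$, and let $r\in(0,1)$ solve $re^{-(1-r)w}=q$. Suppose that*
$$w\,r(1-r)>1-e^{-wr}.\tag{6}$$
*Then for every sufficiently small $\lambda_1>0$ there is a $\lambda_2$ for which the KPI is attainable and $R>1$. Condition (6) holds for $(w,p)=(4,0.85)$.*

For this KPI the two sides of (6) are about $0.9238$ and $0.9221$. We claim only a strict improvement in this example, not one of practical size. It is consistent with the computations of Bilodeau and Stanford, and it shows that they do not extend to the whole feasible region.

## 5. Class-1 KPIs and the exponential approximation

Bilodeau and Stanford (2020) approximate $\mathbb P(W_1>t)$ by
$$A(t)=\rho\exp(-\rho t/\mathbb EW_1),$$
and report errors of about 5% at the high loads they test. Under this approximation a class-1 KPI is just a constraint on $\mathbb EW_1$, so the conservation law leaves nothing for a delay to improve. The true class-1 distribution behaves differently in heavy traffic, because a delay gives it additional mass near zero.

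**Theorem 5** (Class-1 Examples). *Fix any service distribution with finite variance.*

*(a) The supremum of $|\mathbb P(W_1^{d,b}>t)-A(t)|$ over loads, rules and $t\ge0$ equals $1$.*

*(b) For each $p>1-1/e$ there is a sequence of loads, rules and targets $w$ with $A(w)=q$ and $\mathbb P(W_1^{d,b}>w)\to q\,\Gamma_e(p)$.*

*(c) Consider minimizing $\mathbb EW_2^{d,b}$ subject to $\mathbb P(W_1^{d,b}>w)\le q$. For each $p\in(0,1)$ and $C<1/p$, there are loads and a target for which the minimum over zero-delay rules is finite and exceeds $C$ times the value of a feasible delayed rule.*

For example, by (b), a queue that the approximation certifies as 90% compliant can be only about 84% compliant.

## 6. Conclusions

For a class-2 KPI, the benefit of a delay is bounded in terms of the compliance probability alone. For mixtures of exponentials we have found the exact bound, and with it the exact range $p\le1-1/e$ in which zero delay is always optimal. For general service the bound is sharp to leading order as $p\to1$.

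Two questions remain. For fixed $p>1/2$, our results only place $R^*(p)$ between $\Gamma_e(p)$ and $\Gamma_2(p)$, and the same is true of the worst case for the M/D/1 queue. For class-1 KPIs we have examples approaching $1/p$, but no matching upper bound.

## A. Proofs from Sections 2 and 3.1

**Proof of Lemma 1.** A tagged class-2 customer arriving at time $0$ finds work $V$, all of which stays ahead of them. Later class-2 customers never overtake. Apart from ties of probability zero, a class-1 customer arriving at time $u$ is ahead at time $t$ exactly when $u<t-h(t)$. Since $t-h(t)$ is nondecreasing, overtaking is permanent.

Hence $V+X(t-h(t))$ is the total work placed ahead of the tagged customer by time $t$. The server processes only this work while the tagged customer waits, and selects them when it runs out. This proves (1).

Up to time $d$, the process in (1) does not depend on $b$. Let $Z=(V+X(d)-d)\mathbf 1\{W_2^{0,0}>d\}$. After time $d$, overtaking occurs at rate $\lambda_1(1-b)$, so the delay cycle mean gives
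$$\mathbb E(W_2^{d,b}-d)^+=\mathbb EZ/\kappa_b .$$
Comparing with $b=0$ gives (2), and also
$$\mathbb EW_2^{0,0}-\mathbb EW_2^{d,b}=\Big(\frac1{\kappa_0}-\frac1{\kappa_b}\Big)\mathbb EZ=\frac{\rho_1J(d,b)}{\kappa_0}.$$
As $\mathbb EW_2^{0,0}=\mathbb EV/\kappa_0$, this is the first identity in (3). The second follows from the conservation law. ∎

We will repeatedly use one consequence of (1): raising $h$ on $[0,w]$ cannot increase $\mathbb P(W_2>w)$.

**Proof of Lemma 2.** FCFS is feasible by this monotonicity. The process $X((1-b)t)$ is compound Poisson with rate $\lambda_1(1-b)$. Coupling two such processes by thinning shows that $b\mapsto\mathbb P(W_2^{0,b}>w)$ is Lipschitz with constant $\lambda_1w$. Hence $\beta$ exists, $\beta>0$, and $\mathbb P(U>w)=q$. By (2) and (3), the rule $(0,\beta)$ attains the numerator of $R$.

Let $(d,b)$ be any feasible rule. On $[0,w]$ its curve lies below the chord $t\mapsto t\,h(w)/w$, so $(0,h(w)/w)$ is feasible. Therefore $d<w$ and
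$$b(w-d)\ge\beta w.\tag{7}$$

Next we couple $U$ with $N=W_2^{0,0}$. Split $X$ into independent streams $X'$ and $X''$ with arrival rates $\lambda_1(1-\beta)$ and $\lambda_1\beta$, and take
$$U=\inf\{t:V+X'(t)\le t\},\qquad N=\inf\{t:V+X(t)\le t\}.$$
Then $N\ge U$. At time $U$, the work left in the second process is $X''(U)$, whose conditional mean given $U$ is $\rho_1\beta U$. The strong Markov property gives $\mathbb E[N\mid U]=U+\rho_1\beta U/\kappa_0$, that is,
$$\mathbb E[\kappa_0N\mid U]=\kappa_\beta U.$$
Put $x=\kappa_0d/\kappa_\beta\in[0,w)$. By Jensen's inequality,
$$\mathbb E(\kappa_0N-\kappa_0d)^+\ge\kappa_\beta\,\mathbb E(U-x)^+ .$$

Let $b'=\beta w/(w-d)$, so that $b'\le b$ by (7). Then
$$\kappa_{b'}(w-d)=\kappa_0(w-d)+\rho_1\beta w=\kappa_\beta(w-x).$$
Write $\Phi\ge1$ for the right side of (4). Using (2),
$$J(d,b)\ge\frac{b'\kappa_\beta}{\kappa_{b'}}\,\mathbb E(U-x)^+=\frac{\beta w}{w-x}\,\mathbb E(U-x)^+\ge\frac{\beta\,\mathbb EU}{\Phi}=\frac{J(0,\beta)}\Phi .$$
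By (3), $\mathbb EW_1^{0,\beta}\le\Phi\,\mathbb EW_1^{d,b}$, which proves (4). ∎

For Remark 1, note that (1) and the conservation law hold for the curves $h$ considered there. If the NPQ is feasible, it is optimal among them. Otherwise, the chord argument gives $h(w)\ge\beta w$ for every feasible $h$. The positive part of a supporting line of $h$ at $w$ is then a curve $b(t-d)^+\le h(t)$ satisfying (7). By (1) and conservation, its class-1 mean is at most that of $h$. The proof above used feasibility of $(d,b)$ only through (7), so the same bound applies.

Lemma 3 rests on three shape properties. The first combines the geometric sum structure of low-priority waiting times (Abate and Whitt, 1997; Kella and Ravner, 2017) with an observation of Brown (1990). The second uses the classical relation between the workload and the busy period maximum (see Takács, 1967).

**Lemma 4.** *Let $U=W_2^{0,\beta}$ and $G(t)=\mathbb P(U>t)$. Then $G$ is positive and continuous on $[0,\infty)$, and:*

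*(i) $G(s+t)\ge G(s)G(t)$ for $s,t\ge0$;*

*(ii) $\ln(1-G)$ is concave;*

*(iii) if $S$ is a mixture of exponentials, $\ln G$ is convex.*

**Proof.** The variable $U$ is the time to clear $V$ when customers arrive at rate $\alpha=\lambda_1(1-\beta)$. Since $U\ge V$ and $V$ is unbounded, $G$ is positive.

The times to clear the successive summands of $V$ are i.i.d., so $U$ is also a geometric sum. On $\{U>s\}$, what remains after the first partial sum exceeding $s$ is an independent copy of $U$. This gives (i).

Let $V'$ be the workload of an auxiliary M/G/1 queue with arrival rate $\lambda-\alpha$, whose service times are the rate-$\alpha$ busy periods with transform $\eta$. Its load is $\rho'=(\lambda-\alpha)/(\mu-\alpha)\in(0,\rho]$. With $y=(1-\eta(s))/s$, the formulas of Section 2 give
$$\mathbb Ee^{-sU}=\frac{(1-\rho)(1+\alpha y)}{1-(\lambda-\alpha)y},\qquad \mathbb Ee^{-sV'}=\frac{1-\rho'}{1-(\lambda-\alpha)y}.$$
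Consequently,
$$\frac{1-\mathbb Ee^{-sU}}{\rho}=\frac{1-(\mu-\alpha)y}{1-(\lambda-\alpha)y}=\frac{1-\mathbb Ee^{-sV'}}{\rho'},$$
and so
$$G(t)=\gamma\,\mathbb P(V'>t),\qquad\gamma=\rho/\rho'\ge1.\tag{8}$$
For (iii), apply Keilson's result first to the busy period and then to $V'$. By (8), $G$ is a positive mixture of exponential functions, and hence is log-convex.

For (ii), recall that $V'$ is distributed as the supremum of the net input process of the auxiliary queue. Its excursions above the running minimum start at depths forming a Poisson process of rate $\lambda-\alpha$. Their heights are independent copies of the maximal workload $H$ in a busy period. The supremum is at most $t\ge0$ exactly when no height exceeds $t$ plus its starting depth. Therefore
$$\varphi(t):=\ln\mathbb P(V'\le t)=-(\lambda-\alpha)\int_t^\infty\mathbb P(H>u)\,du,$$
which is continuous and concave. By (8), $G$ is continuous and $\ln(1-G)=\ln(\gamma e^{\varphi}-\gamma+1)$. The map $z\mapsto\ln(\gamma e^z-\gamma+1)$ is increasing and concave on its domain, so (ii) follows. ∎

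**Proof of Lemma 3.** *First inequality.* Put $\Lambda=-\ln G$ and $I(t)=\int_0^t\Lambda(u)\,du$. By Lemma 4(i), $\Lambda(t)\le\Lambda(u)+\Lambda(t-u)$. Integrating over $u\in[0,t]$ gives $t\Lambda(t)\le2I(t)$, so $I(t)/t^2$ is nonincreasing. Hence, for $0<t\le w$,
$$\frac{I(t)}{t^2}\ge\frac{I(w)}{w^2}\ge\frac L{2w},\qquad\text{that is,}\qquad\int_0^t\Big(\Lambda(u)-\frac{Lu}w\Big)du\ge0 .$$
Since $e^{-Lu/w}\ge G(u)\,(1+\Lambda(u)-Lu/w)$, we obtain
$$\int_0^x\big(e^{-Lu/w}-G(u)\big)du\ \ge\ \int_0^xG(u)\Big(\Lambda(u)-\frac{Lu}w\Big)du=\mathbb E\int_0^{\min(U,x)}\Big(\Lambda(u)-\frac{Lu}w\Big)du\ \ge0 .$$
This is the first inequality in (5).

*Second inequality with $c=e$.* This is the usual bound for decreasing hazard rates (compare Barlow and Marshall, 1964). By Lemma 4(iii), a supporting line at $w$ gives $G(t)\ge qe^{-\theta(t-w)}$ for all $t\ge0$. Here $\theta>0$, because $G$ tends to zero. Then
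$$\int_x^\infty G(t)\,dt\ge\frac{q\,e^{\theta(w-x)}}\theta\ge e\,q\,(w-x).$$

*Second inequality with $c=2$.* This would be immediate if $G$ were convex, but convexity fails already in the M/D/1 queue. We combine (i) and (ii) instead.

Let $f(v)=1-e^{-v}$ and $\ell=-\ln p$, so that $f(\ell)=q$. By (ii), there is $\theta>0$ with $\ln(1-G(t))\le-\ell+\theta(t-w)$ for all $t\ge0$. Putting $z=\ell+\theta(w-x)$, we get
$$G(x+u)\ge f(z-\theta u),\qquad0\le u\le z/\theta .$$
For $z/\theta\le u\le2z/\theta$, property (i) then gives
$$G(x+u)\ge G(x+u/2)\,G(u/2)\ge G(x+u/2)^2\ge f(z-\theta u/2)^2 .$$
Integrate both bounds and use the identity $f(v)+f(v/2)^2=2f(v/2)$:
$$\int_x^\infty G(t)\,dt\ge\frac1\theta\int_0^z\big(f(v)+f(v/2)^2\big)dv=\frac2\theta\int_0^zf(v/2)\,dv .$$
Since $f$ is increasing and concave with $f(0)=0$, we have $f(v/2)\ge q\min\{v/(2\ell),1\}$. The last integral is therefore at least $q(z-\ell)=q\theta(w-x)$, as required. ∎

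**Proof of Theorem 1.** If the NPQ is feasible, then $R=1$ by (3). Otherwise apply Lemmas 2 and 3. For $0\le x<w$, put $s=L(1-x/w)\in(0,L]$. Then
$$\Big(1-\frac xw\Big)\Big(1+\frac{\mathbb E\min(U,x)}{\mathbb E(U-x)^+}\Big)\le1-\frac xw+\frac{1-e^{-Lx/w}}{cqL}=\frac1L\Big(s+\frac{e^L-e^s}c\Big).$$
The last expression is largest at $s=\min(L,\ln c)$, where it equals $\Gamma_c(p)$. ∎

## B. Proofs from Section 3.2

Both constructions use the same heavy-traffic lemma. For $d=0$ and exponential service, its limit for the mean appears in Oz et al. (2020).

**Lemma 5.** *Consider a sequence of queues with $\rho_1\in(0,1)$ fixed and $\rho\to1$. The service distribution may vary. Suppose $V\Rightarrow Y$ and $\mathbb EV\to\mathbb EY<\infty$, where $Y$ is absolutely continuous with a positive density on $(0,\infty)$. Then, for fixed $d$, $b$ and $t>0$,*
$$\mathbb P(W_2^{d,b}>t)\to\mathbb P\big(Y>\kappa_0t+\rho_1h(t)\big),\tag{9}$$
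$$\lim\mathbb EW_1^{d,b}=\lim J(d,b)=\frac b{\kappa_b}\,\mathbb E(Y-\kappa_0d)^+.\tag{10}$$
*Moreover, if $\mathbb P(Y>v)=q$ and $0\le x<v$, there is a target $w$ for which the KPI is eventually attainable and*
$$\liminf R\ge\Big(1-\frac xv\Big)\frac{\mathbb EY}{\mathbb E(Y-x)^+}.\tag{11}$$

**Proof.** We have
$$\operatorname{Var}X(t)=\lambda_1t\,\mathbb ES^2=2t(\rho_1/\rho)(1-\rho)\mathbb EV\to0.$$
By Kolmogorov's maximal inequality, $u-X(u-h(u))$ converges in probability, uniformly on $[0,t]$, to the increasing function $\kappa_0u+\rho_1h(u)$. Together with (1), this gives (9).

In particular $\kappa_0W_2^{0,0}\Rightarrow Y$. Its mean $\mathbb EV$ converges to $\mathbb EY$, so the sequence is uniformly integrable. Now (10) follows from (2) and (3), since $\rho_2\to\kappa_0$.

For (11), take
$$b=\tfrac12,\qquad d=\frac x{\kappa_0},\qquad w=d+\frac{v-x}{\kappa_b},\qquad\beta=\frac{b(w-d)}w .$$
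Then $\kappa_0w+\rho_1h(w)=\kappa_\beta w=v$. By (9), the rule $(d,b_+)$ is eventually feasible for each fixed $b_+\in(b,1]$. Likewise $(0,\beta_-)$ is eventually infeasible for each fixed $\beta_-\in(0,\beta)$, and then every feasible zero-delay rate exceeds $\beta_-$.

Hence, eventually, $R\ge\mathbb EW_1^{0,\beta_-}/\mathbb EW_1^{d,b_+}$. Apply (10), and let $b_+\downarrow b$ and $\beta_-\uparrow\beta$. Since $\beta/\kappa_\beta=\beta w/v$ and $b/\kappa_b=\beta w/(v-x)$, we obtain (11). ∎

**Proof of Theorem 2.** Let $\rho_2\uparrow1-\rho_1$, and choose the time unit in each queue so that $\mathbb EV=1$. A change of time unit does not affect $R$. Lemma 5 applies with $Y$ a unit exponential and $v=L$. The right side of (11) is $(1-x/L)e^x$, which equals $\Gamma_e(p)$ at $x=(L-1)^+$. The remaining claims follow from Theorem 1. ∎

**Proof of Theorem 3.** Theorem 1 gives $R^*(p)\le\Gamma_2(p)\sim1/(2qL)$.

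For the lower bound, fix $\varepsilon,a>0$ and $\rho_1=1/2$. For small $\delta>0$, let the service time take the values $2\delta$ and $a$, with the short services contributing load $1-\delta-\delta\varepsilon$ and the long ones load $\delta\varepsilon$. Write $\chi(z)=(1-e^{-z})/z$. As $\delta\to0$,
$$\mathbb Ee^{-sV}=\frac{\delta}{1-(1-\delta-\delta\varepsilon)\chi(2\delta s)-\delta\varepsilon\chi(as)}\to\frac1{1+s+\varepsilon(1-\chi(as))}.$$
The limit is the transform of
$$Y=\tau+\xi_1+\dots+\xi_K .$$
Here $\tau$ is a unit exponential, $K$ given $\tau$ is Poisson with mean $\varepsilon\tau$, and the $\xi_i$ are independent uniforms on $[0,a]$. Also $\mathbb EV\to1+\varepsilon a/2=\mathbb EY$. So Lemma 5 applies, and $R^*(p)$ is at least the right side of (11).

Now choose
$$y=\sqrt L,\qquad x=L+y,\qquad a=L+3y,\qquad\varepsilon=qa/y,$$
and let $q\to0$. We have $\mathbb P(K=k)=\varepsilon^k/(1+\varepsilon)^{k+1}$. Given $K=k$, the variable $\tau$ is gamma with shape $k+1$ and rate $1+\varepsilon$. Uniformly for $t\in[x,a]$, the contributions to $\mathbb P(Y>t)$ are:

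- from $K=0$, at most $e^{-x}=qe^{-y}$;
- from $K=1$, $\varepsilon(1+\varepsilon)^{-2}(a-t+O(1))/a$;
- from $K\ge2$, at most $\varepsilon^2=O(q^2L)$.

Thus, uniformly on $[x,a]$,
$$\mathbb P(Y>t)=q\,\frac{a-t}y+o(q).\tag{12}$$
Since $a-x=2y$, the point $v$ with $\mathbb P(Y>v)=q$ satisfies $v-x\sim y$ and $v\sim L$.

The same three cases give
$$\mathbb E(Y-a)^+\le e^{-a}+O(\varepsilon/a)+O(\varepsilon^2a)=o(qy).$$
Adding the integral of (12) over $[x,a]$ yields $\mathbb E(Y-x)^+\sim2qy$. As $\mathbb EY\ge1$, the right side of (11) is at least
$$(1+o(1))\,\frac yL\cdot\frac1{2qy}=\frac{1+o(1)}{2qL}.\qquad∎$$

## C. Proofs from Sections 4 and 5

**Proof of Theorem 4.** Here $\mathbb P(V>v)=\rho e^{-(1-\rho)v}$. In (1), the probability that $X$ has two or more jumps in $[0,w]$ is $O(\lambda_1^2)$. Suppose $V=v\le w$ and there is at most one jump. Then $W_2^{d,b}>w$ exactly when a jump occurs in $[0,v-h(v)]$ and its size exceeds $w-v$. Hence, uniformly in $\rho$, $d$ and $b$,
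$$\mathbb P(W_2^{d,b}>w)=\rho e^{-(1-\rho)w}+\lambda_1\rho(1-\rho)e^{-w}\big(D_\rho(0)-bD_\rho(d)\big)+O(\lambda_1^2),\tag{13}$$
where $D_\rho(d)=\int_0^w(v-d)^+e^{\rho v}\,dv$.

The right derivative of $d\mapsto e^{(1-r)d}D_r(d)$ at zero is
$$(1-r)\int_0^wve^{rv}dv-\int_0^we^{rv}dv=\frac{e^{rw}}{r^2}\Big(wr(1-r)-1+e^{-wr}\Big),$$
which is positive by (6). We can therefore fix a small $d>0$ and some $b<1$ with
$$\frac{D_r(0)}{D_r(d)}<2b<e^{(1-r)d}.\tag{14}$$

The left side of (13) is continuous in $\rho$, and its leading term is strictly increasing and equals $q$ at $\rho=r$. So for each small $\lambda_1$ we may choose $\rho$ such that
$$\mathbb P(W_2^{0,1/2}>w)=q+\lambda_1^2,$$
with $\rho\to r$ as $\lambda_1\to0$. Every feasible zero-delay rate then exceeds $1/2$.

By (13) and the first inequality in (14), the violation probability of $(d,b)$ is $q-C\lambda_1+o(\lambda_1)$ for some $C>0$. Thus $(d,b)$ is feasible for small $\lambda_1$.

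Since $W_2^{0,0}\ge V$ and the difference of their means tends to zero, (2) gives
$$\frac{J(d,b)}{J(0,1/2)}\to2be^{-(1-r)d}<1 .$$
By (3), $R>1$ for all sufficiently small $\lambda_1$.

Finally, let $(w,p)=(4,0.85)$. We have $0.638\,e^{-1.448}<0.14996$ and $0.639\,e^{-1.444}>0.1507$, so $0.638<r<0.639$. Therefore
$$4r(1-r)>0.9227>0.9224>1-e^{-2.556}>1-e^{-4r},$$
which is (6). ∎

**Proof of Theorem 5.** We first show that, for $b>0$,
$$\mathbb P(W_1^{d,b}>y)\ge\mathbb P\big(h(W_2^{d,b})>y\big),\qquad y>0.\tag{15}$$
Take $t$ with $h(t)>y$. In the stationary queue, insert two customers with zero service time: one of class 2 at time $0$ and one of class 1 at time $t-y$. Since arrivals are Poisson, their waiting times have the stationary laws.

For $s\in[t-y,t]$ we have $s-h(s)\le t-h(t)<t-y$, so the class-2 customer has strictly more priority at time $s$. If that customer is still waiting at time $t$, so is the class-1 customer. Hence
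$$\mathbb P(W_1>y)\ge\mathbb P(W_2>t)=\mathbb P(h(W_2)>h(t)).$$
Letting $h(t)\downarrow y$ proves (15).

Now take the sequence of queues in the proof of Theorem 2, with $\mathbb EV=1$ and $Y$ a unit exponential. Fix $d$ and $b>0$, and put $k=b/\kappa_b$ and $x=\kappa_0d$. By (9), $h(W_2)\Rightarrow k(Y-x)^+$. By (15) and (10), we can couple $W_1\ge h(W_2)$ so that the mean of the difference tends to zero. Thus $W_1$ has the same limit in law, and $\mathbb EW_1\to ke^{-x}$. For $t>0$ this gives
$$\mathbb P(W_1^{d,b}>t)\to e^{-x-t/k},\qquad A(t)\to\exp(-te^x/k),\tag{16}$$
and both limits are locally uniform in $t>0$.

(a) As $t\downarrow0$, the gap between the two limits in (16) tends to $1-e^{-x}$. Let $x\to\infty$.

(b) Take $x=\ln L>0$, and choose $w$ in each queue so that $A(w)=q$. Then $w\to ke^{-x}L=k$. By (16), the true violation probability tends to $e^{-x-1}=1/(eL)=q\,\Gamma_e(p)$.

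(c) Fix $w>0$. By (16), the rule $(d,b)=(L/\kappa_0,1)$ has limiting violation probability $qe^{-w}<q$, so it eventually meets the class-1 KPI. By (3) and (10), it has $\kappa_0\mathbb EW_2\to1-\rho_1q$.

The NPQ also eventually meets this KPI, since $\mathbb EW_1^{0,0}\to0$. If any rule $(0,b)$ meets it, then (15) and $W_2^{0,b}\ge V$ give $\mathbb P(bV>w)\le q$. Hence $b\le w/L+o(1)$, uniformly over such rules, and
$$\kappa_0\mathbb EW_2^{0,b}=1-\frac{\rho_1b}{\kappa_b}\ge1-\frac{w}{\kappa_0L}-o(1).$$
The lower limit of the ratio in question is therefore at least
$$\frac{1-w/(\kappa_0L)}{1-\rho_1q}.$$
This exceeds $C$ if we first take $\rho_1$ close to $1$ and then take $w$ small. ∎
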